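# Boolean multiple-instance learning with shift queries

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dooly, Goldman and Kwek introduced a multiple-instance membership query that can only translate a given bag, partly to keep the learner from falling back on single instances. We ask how much weaker such a *shift query* is than an ordinary membership query when it returns only one bit. For convex targets we show that the size $r$ of the bag is paid for once. Suppose that the diameters of the bag and the target are polynomial relative to the spacing of the bag, and that a ball inside the target is known. After a setup whose cost is linear in $r$, every ordinary query can be answered to tolerance $\varepsilon$ with $\mathrm{poly}(n,\log(1/\varepsilon))$ shift queries, even if $r$ is exponential in the dimension $n$. The first query can require $\Omega(r)$ shifts, so the setup cannot be avoided. For polytopes we give an exact simulation that works with every bag. For axis-aligned boxes in $\{1,\dots,N\}^n$ we determine the cost of learning from one positive bag to be $r+2n\log_2N\pm O(n)$ when $r\le 2^{\lfloor n/2\rfloor}$. In contrast, learning a union of three boxes with shift queries is as hard as learning DNF.

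*Keywords:* Learning theory; Multiple-instance learning; Membership queries; Convex bodies

## 1. Introduction

In *multiple-instance* (MI) learning, labels are attached to finite sets of points, called *bags*. A bag is positive when it meets the target concept, and the learner is not told which point is responsible. Dietterich et al. [5] proposed the model for drug activity prediction, with a bag for each molecule, a point for each conformation, and an axis-aligned box as the target.

Dooly, Goldman and Kwek [6] added a membership query to this model. They observed that a learner who may submit arbitrary bags is in effect solving a single-instance problem, so their oracle accepts only translates of one adversarially chosen bag. When the oracle reports the exact Euclidean distance from the translated bag to a target point, their algorithm locates that point with three queries per dimension.

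This leaves a basic question about the oracle itself. Does the restriction to translates really keep the learner away from single instances? If not, what does a single instance cost? We study these questions with Boolean labels and a target of unknown shape.

For convex targets, a classical cancellation law gives a first answer: one ordinary query can be simulated by $r$ shifts of a bag with $r$ points. Thus $q$ ordinary queries cost at most $qr$. Our main result (Theorem 10) turns this product into a sum. For any convex body with a known inner ball, $q$ ordinary queries of tolerance $\varepsilon$ cost

$$(r+qR^7)\cdot\mathrm{poly}\big(n,\log(2R/\rho\varepsilon)\big)$$

shift queries. Here the points of the bag are at least one unit apart, $R$ bounds the size of the bag and of the target, and $\rho$ is the radius of the inner ball. For example, $R=\sqrt n$ suffices for every bag in $\{0,1\}^n$ and every target in the unit cube. Theorem 1 shows that the term $r$ is necessary even when $q=1$, $n=O(\log r)$ and the other parameters are constants.

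For polytopes we obtain an additive bound with no assumption on the bag (Theorem 6), and for boxes we obtain the optimal number of queries up to $O(n)$ (Theorems 2 and 5). Convexity matters: shift queries remove the known DNF-hardness of learning one box from bags, but the hardness returns with three boxes (Theorem 3).

## 2. The Boolean shift-query model

The target is an unknown set $K\subseteq\mathbb R^n$. The learner is given the coordinates of a bag $b=\{p_1,\dots,p_r\}$. A *shift query* is a vector $v$, and its answer is 1 if $(b+v)\cap K\ne\emptyset$ and 0 otherwise. This is the MI-MQ oracle of [6] with Boolean labels. Thresholding the labels of [6] gives the case in which $K$ is a ball.

To *probe $x$ with $p\in b$* is to make the shift query $x-p$, which places $p$ on $x$. The answer 0 proves that $x\notin K$. The answer 1 says only that $x-p+p'\in K$ for some $p'\in b$.

We write $|x|$ for the Euclidean norm, $B(x,s)$ for a closed ball, and $h_K(u)=\max_{x\in K}u\cdot x$. A *point query* asks whether $x\in K$. An *$\varepsilon$-point query* must be answered yes if $B(x,\varepsilon)\subseteq K$ and no if $B(x,\varepsilon)\cap K=\emptyset$. Otherwise either answer is allowed.

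For $0<\rho\le1\le R$, we call $(b,K)$ an *$(R,\rho)$-instance* if all distances between distinct points of $b$ lie in $[1,R]$, and $K$ is a compact convex set with $B(0,\rho)\subseteq K\subseteq B(0,R)$. The learner knows $R$ and $\rho$. Arithmetic on reals has unit cost.

We use three deterministic reductions of Grötschel, Lovász and Schrijver [9, Chapters 4 and 6].

**(F1)** Let $C$ be compact and convex with $B(c,\rho')\subseteq C\subseteq B(c,R')$, where $c,\rho',R'$ are known. Given $u\in[-1,1]^n$ and $\eta>0$, one can find $x\in C$ with $u\cdot x\ge h_C(u)-\eta$ using point queries to $C$. The time is polynomial in $n$, $\log(2R'/\rho')$ and $\log(2+R'/\eta)$. (The algorithm of [9] returns a point within any prescribed distance $\delta$ of $C$. Contracting it toward $c$ by the factor $\rho'/(\rho'+\delta)$ puts it in $C$.)

**(F2)** Let $K$ be compact and convex with $B(0,\rho)\subseteq K\subseteq B(0,R)$, and let $0<\varepsilon<1$. An $\varepsilon$-point query can be answered using a procedure that, given $w\in[-1,1]^n$, returns $x\in K$ with $w\cdot x\ge h_K(w)-\varepsilon'$. The time, the number of calls and $\log(1/\varepsilon')$ are polynomial in $n$ and $\log(2R/\rho\varepsilon)$.

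**(F3)** Suppose in addition that $K$ is a polytope whose inequalities are rational with at most $\varphi$ bits each, where $\varphi$ is known. Given a rational $z\notin K$, one can find a facet inequality of $K$ violated by $z$ using point queries. The time is polynomial in $n$, $\varphi$, $\log(2R/\rho)$ and the bit length of $z$.

## 3. Prior work

Auer, Long and Srinivasan [1] showed that boxes can be learned from bags of independent points, and that learning them from arbitrarily distributed bags is as hard as learning DNF. Theorem 3 builds on their reduction. Blum and Kalai [4] reduced the independent case to learning with one-sided noise. Sabato and Tishby [15] treated general hypothesis classes without independence. These results use no queries.

The closest work is [6], whose algorithm fits parabolas to exact distances and so depends on both the real values and the Euclidean norm. We know of no published bounds for Boolean shift queries. Settles, Craven and Ray [16] let the learner request labels of individual instances, which is the kind of access that we simulate. Awasthi, Feldman and Kanade [2] restrict membership queries in a different way, by keeping them near random examples. Black and So [3] recover a hidden point set from nearest-neighbor queries, whereas our point set is known.

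A shift oracle is a membership oracle for $K-b=\{x-p:x\in K,\ p\in b\}$. That this set determines a convex $K$ is Rådström's cancellation law [13], also familiar in mathematical morphology [11]. Lemma 4 is a finite form of this law, and we claim no novelty for it. A known Minkowski summand is easily subtracted from an *optimization* oracle (see, e.g., [7]). However, $K-b$ is generally not convex, so the reductions of [9,10] from optimization to membership do not apply to it. Geometric probing [17] also reconstructs convex sets from contact measurements, typically with points or lines as probes.

Our main algorithm moves a linear objective gradually, as in the parametric method of Gass and Saaty [8], and starts from a random objective, as in analyses of the shadow-vertex method [18]. Lemma 8 is a geometric relative of the isolation lemma [12] and of the bounds of Röglin and Teng [14] on the gaps between several best solutions.

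## 4. Results for the Boolean shift-query model

### 4.1. Negative results

We first show that one point query can cost $\Omega(r)$ shifts, even in low dimension and with a known inner ball.

**Theorem 1.** *For every $r\ge2$ there are $n=O(\log r)$, a bag $b$ of $r$ points in $\mathbb R^n$ and a point $x_0$ with the following property. Any randomized algorithm that answers the $\frac1{50}$-point query at $x_0$ with success probability at least $2/3$ on every $(3,\frac1{20})$-instance $(b,K)$ makes $\Omega(r)$ shift queries.*

**Proof.** Let $\mu=1/3200$. Choose unit vectors $p_1,\dots,p_r$ orthogonal to $e_n$ with $|p_i\cdot p_j|\le\mu$ for $i\ne j$. By Hoeffding's inequality, normalized random sign vectors achieve this with $n=O(\log r)$. These vectors form the bag. For $1\le j\le r$ and $\beta\in\{\frac1{16},\frac18\}$, let

$$K_{j,\beta}=\{x:\ |x-p_j|\le2,\ \ p_j\cdot x-|x|/4+\beta\ge0\}.$$

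The function in the second constraint is concave and $\frac54$-Lipschitz. Hence $K_{j,\beta}$ is convex and lies between $B(0,\frac1{20})$ and $B(0,3)$. At $x_0=\frac38e_n$ this function equals $\pm\frac1{32}$, so the correct answer at $x_0$ determines $\beta$.

Define the *default answer* to $v$ to be 1 if $|v|\le2$ and 0 otherwise. The true answer can differ from it in two ways.

- Suppose $|v|\le2$ and the answer is 0. Then $v+p_j$ has norm at most 3 and violates the second constraint, so $p_j\cdot v<-\frac14$.
- Suppose $|v|>2$ and the answer is 1. Then $x=v+p_l\in K_{j,\beta}$ for some $l\ne j$. Here $1<|x|\le3$, so $|v|\le4$ and $p_j\cdot v>\frac14-\frac18-\mu>\frac1{10}$.

Fix $v$, and suppose that the answer differs from the default for $k$ indices $j$, each with at least one value of $\beta$. The corresponding products $p_j\cdot v$ have the same sign. Summing them gives $k/10\le4\sqrt{k+\mu k^2}$, and so $k\le3200$.

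Now choose $j$ and $\beta$ uniformly, and fix the coins of an algorithm that makes $q$ queries. For all but $3200q$ values of $j$, it receives only default answers, whatever $\beta$ is. Its success probability is therefore at most $\frac12+1600q/r$. □

For boxes, the cost of the bag adds to the usual cost of binary search.

**Theorem 2.** *Let $N\ge4$ and $r\le2^{\lfloor n/2\rfloor}$. There is a bag of $r$ points in $\{1,\dots,N\}^n$ for which every deterministic algorithm needs at least $r-1+2n\log_2N-6n$ shift queries to identify a box with corners in $\{1,\dots,N\}^n$, given that the bag is positive.*

**Proof.** Take $s_1,\dots,s_r\in\{0,1\}^n$ such that the differences $s_j-s_l$, $j\ne l$, are all distinct. Binary encodings of pairs $(a,a^3)$ with $a\in GF(2^{\lfloor n/2\rfloor})$ have this property, since for $a\ne a'$ the sums $a+a'$ and $a^3+a'^3$ determine $\{a,a'\}$.

Let $k=\lfloor N/4\rfloor\ge N/8$ and $p_j=2ks_j+(k,\dots,k)$. The targets are the boxes $p_{j^*}+Q$, where $Q=\prod_i[-\alpha_i,\beta_i]$ and $\alpha_i,\beta_i\in\{0,\dots,k-1\}$. Different pairs $(j^*,Q)$ give different boxes.

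A shift $v$ is within $L_\infty$ distance $k-1$ of at most one of the vectors $0$ and $p_j-p_l$, $j\ne l$. If it is near none of them, the answer is 0. If it is near $0$, the answer is 1 exactly when $v\in Q$. If it is near $p_j-p_l$, the answer is 1 exactly when $j^*=j$ and $v-p_j+p_l\in Q$.

The adversary keeps a set of candidates for $j^*$ and a set of candidates for $Q$, with every combination consistent. To a query of the last kind it answers 0 and discards $j$, unless $j$ is the only index left. In every other case the answer depends on $Q$ alone, and the adversary gives the majority answer. Each query thus either removes at most one index or removes at most half of the boxes $Q$. At least $r-1+2n\log_2k$ queries are needed. □

In the next theorem the learner draws labeled bags from an arbitrary distribution, may shift any bag it has drawn, and may output any polynomially evaluable hypothesis.

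**Theorem 3.** *If unions of three axis-aligned boxes are PAC learnable in polynomial time from bags with shift queries, then DNF formulas are PAC learnable in polynomial time without queries.*

**Proof.** We start from the encoding of [1]. For a $k$-term formula on $s$ variables, use $d=ks$ coordinates in $k$ blocks. An assignment $a$ becomes a set $b_a$ of $k$ points. The $j$th point holds $a$ in block $j$, with $2$ for true and $-2$ for false, and is zero elsewhere. The formula becomes a box $Q$. In coordinate $i$ of block $j$, its side is $[-1,3]$ if term $j$ contains $x_i$, is $[-3,1]$ if it contains $\bar x_i$, and is $[-3,3]$ otherwise. Then $b_a$ meets $Q$ exactly when $a$ satisfies the formula. Shifts of $L_\infty$ norm less than 1 do not affect this.

We now add guards that make all other shifts uninformative. Let $G=\{\pm6e_i:1\le i\le d\}$, $H=[-5,5]^d$ and $I=[-\frac14,\frac14]$. In $\mathbb R^{d+1}$, the target and the bag for $a$ are

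$$(Q\times I)\cup(H\times(I+1))\cup(H\times(I-1))\qquad\text{and}\qquad(b_a\times\{0\})\cup(G\times\{1,2\}).$$

The label of this bag is the value of the formula at $a$.

It remains to answer a shift $(v,z)$ without knowing $Q$. If a shifted point lies in one of the two known boxes, answer 1. If not, and no shifted point lies in $[-3,3]^d\times I$, answer 0.

In the remaining case some shifted point lies in $[-3,3]^d\times I$. It is not a guard, since the other copy of that guard would lie in a known box. Hence $z\in I$ and $\|v\|_\infty\le5$. If some $|v_i|\ge1$, then one of the guards $(\pm6e_i,1)$ would move into $H\times(I+1)$. Therefore $\|v\|_\infty<1$, and the answer is the label of the unshifted bag. □

### 4.2. Positive results for arbitrary bags

**Lemma 4.** *Let $K$ be convex and $\emptyset\ne S\subseteq b$. Suppose that for each $p\in S$ there is $p'\in S$ with $x-p+p'\in K$. Then $x\in K$. In particular, $x\in K$ if and only if all $r$ probes of $x$ return 1.*

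**Proof.** The map $p\mapsto p'$ has a cycle. Along it the differences $p'-p$ sum to zero, so $x$ is an average of points of $K$. □

The lemma also applies to real labels. Suppose the oracle returns $F(v)=\min_{p\in b}f(p+v)$, where $f$ has convex sublevel sets. Applying the lemma to these sets gives $f(x)=\max_{p\in b}F(x-p)$. This covers the model of [6] under any norm, including the weighted norms set aside there.

For boxes, much less than $r$ probes per point is needed.

**Theorem 5.** *Given any positive bag of $r$ integer points, a box with corners in $\{1,\dots,N\}^n$ can be identified with at most $r-1+2n+2n\lceil\log_2N\rceil$ shift queries.*

**Proof.** For each $u\in\{\pm e_1,\dots,\pm e_n\}$, let $p_u\in b$ minimize $u\cdot p$. If probing $x$ with $p_u$ returns 1, then $u\cdot x\le h_K(u)$.

Start with all points of $b$ as candidates, and treat the $2n$ directions in turn. For direction $u$, take a candidate that maximizes $u\cdot x$ and probe it with $p_u$. On the answer 0, discard it and repeat. On the answer 1, all remaining candidates satisfy $u\cdot x\le h_K(u)$, and we go to the next direction. No point of $b\cap K$ is ever discarded. So after at most $r-1+2n$ queries the candidates are exactly $b\cap K$.

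Fix a candidate $x_0$. For $s\ge0$, probing $x_0+su$ with $p_u$ returns 1 exactly when $u\cdot x_0+s\le h_K(u)$. Binary search now finds each of the $2n$ values $h_K(u)$. □

For a general polytope the facet directions are unknown, but they can be found as they are needed.

**Theorem 6.** *Let $K$ be a polytope as in (F3), with $m$ facets, and let $b$ be any bag of $r$ points. Any sequence of $q$ point queries can be answered exactly and on-line with*

$$(n+1)(q+m)+rm\cdot\mathrm{poly}\big(n,\varphi,\log(2R/\rho)\big)$$

*shift queries.*

**Proof.** Maintain a polytope $P\supseteq K$, initially $[-\lceil R\rceil,\lceil R\rceil]^n$. A vertex $z$ of $P$ can be tested with one probe. Choose $u$ whose unique maximizer over $P$ is $z$, and probe $z$ with a point $p\in b$ that minimizes $u\cdot p$. All other shifted points lie outside $P$, so the answer is 1 exactly when $z\in K$.

Given a query $x\notin P$, answer no. Otherwise write $x$ as a convex combination of at most $n+1$ vertices of $P$ and test them. If all are in $K$, answer yes. If some vertex $z$ is not, use (F3) and Lemma 4 to find a facet inequality that $z$ violates, add it to $P$, and process $x$ again. Each repetition adds a new facet of $K$, so there are at most $m$ repetitions over the whole sequence. □

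### 4.3. Our main result

We now turn to arbitrary convex bodies. Throughout, $(b,K)$ is an $(R,\rho)$-instance and $n\ge2$. By (F2), it suffices to maximize linear functions over $K$.

One might try to climb in direction $w$ among the positive shifts. This leads to the top of some translate $K-p$, but does not reveal $p$. We instead pay for a few extreme points of $K$ during the setup, and then follow an extreme point while its direction turns slowly toward $w$. Near an extreme point only a small part of the bag matters.

To make this precise, sort the bag by increasing $u\cdot p$. Let $S(u,\delta)$ be the initial segment that ends at the first gap larger than $\delta$, or the whole bag if there is no such gap.

**Lemma 7.** *If $u\cdot x\ge h_K(u)-\delta$, then $x\in K$ if and only if probing $x$ with each point of $S(u,\delta)$ returns 1.*

**Proof.** If $x\in K$, every probe returns 1. Conversely, a positive probe with $p\in S(u,\delta)$ gives $p'\in b$ with $x-p+p'\in K$. Then
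$$u\cdot p'\le u\cdot p+h_K(u)-u\cdot x\le u\cdot p+\delta,$$
so $p'\in S(u,\delta)$. Lemma 4 applies. □

The number of steps on our path will be proportional to $1/\delta$. We therefore need the probability that $S(u,\delta)$ is large to be of smaller order than $\delta$. Isolating a single point would not do, since near-ties between two points can have probability of order $\delta$. However, a large separated set contains a fat triangle, and a near-tie on such a triangle has probability of order $\delta^2$.

**Lemma 8.** *If $u$ is uniform in an axis-aligned cube of side $2\theta$, with any center, then*

$$\Pr\big[\,|S(u,\delta)|>3R\,\big]\le4\cdot10^5\,n^6R^4(\delta/\theta)^2.$$

**Proof.** Let $H=3R\delta$ and $\kappa=1/(12n)$. Call $p\in b$ *low* if $u\cdot p\le\min_{p'\in b}u\cdot p'+H$. If $|S(u,\delta)|>3R$, then this set has at least $\lfloor2R\rfloor+2$ points, and the first $\lfloor2R\rfloor+2$ of them are low.

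Among these points take two at the largest distance $d\le R$. All of the points project orthogonally into the segment between these two. If all were within $\frac14$ of the segment, their projections would be more than $\frac12$ apart, and there could be at most $2R+1$ of them. Hence three low points form a triangle with area at least $d/8$ and sides at most $d$.

The squared area of a triangle is the sum of the squared areas of its projections on the $\binom n2$ coordinate planes. So some projection has area at least $d/(8n)$ and perimeter at most $3d$. Its inradius is at least $\kappa$.

Now fix a coordinate plane, and fix the other $n-2$ coordinates of $u$. Let $s\in\mathbb R^2$ be the two free coordinates, and put $\psi(s)=\min_{p\in b}u\cdot p$. Call $s$ *bad* if three low points project to a triangle that contains a disc of radius $\kappa$, and let $c(s)$ be the center of one such disc. The minimum of a linear function over the three vertices is at most its minimum over the disc. So for bad $s$ and any $s'$,

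$$\psi(s')\le\psi(s)+H+c(s)\cdot(s'-s)-\kappa|s'-s|.$$

If $s'$ is also bad, we add the same inequality with $s$ and $s'$ exchanged and obtain

$$2\kappa|s-s'|\le2H+|c(s)-c(s')|\,|s-s'|.$$

Thus $|c(s)-c(s')|\le\kappa$ implies $|s-s'|\le2H/\kappa$.

All centers lie in a fixed square of side $R$, which can be divided into at most $(2R/\kappa)^2$ cells of diameter at most $\kappa$. The bad points whose centers lie in one cell fit in a square of side $2H/\kappa$. So the bad set has area at most $16R^2H^2/\kappa^4$. Dividing by $4\theta^2$ and summing over at most $n^2/2$ planes gives the bound $18\cdot12^4\,n^6R^4(\delta/\theta)^2$, and $18\cdot12^4<4\cdot10^5$. □

We now fix the parameters. Let $\Lambda=\log(2R/\rho\varepsilon)$, let $\varepsilon'\le1$ be the accuracy required by (F2), and set

$$L=\lceil\ln(7\sqrt nR/\varepsilon')\rceil,\qquad\gamma=1/\lceil10^8n^7R^6L\rceil,\qquad T=L/\gamma,$$

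$$\theta_k=(1-\gamma)^k,\qquad\eta_k=\gamma\theta_k\sqrt nR.$$

Then $L=\mathrm{poly}(n,\Lambda)$ and $e^{-2L}\le\theta_T\le e^{-L}$. For $g,w\in[-1,1]^n$, put $u_k=(1-\theta_k)w+\theta_kg$, so that $u_0=g$. We say that $g$ is *good for $w$* if $|S(u_k,8\eta_k)|\le3R$ for $k=1,\dots,T$. This condition does not involve $K$, so it can be checked without queries. The procedure Track is given in Fig. 1.

> **Procedure Track**$(g,x_0,w)$
>
> 1. For $k=1,\dots,T$:
>    - Let $C_k=\{x\in K:u_k\cdot x\ge u_k\cdot x_{k-1}-2\eta_k\}$.
>    - Use (F1) to find $x_k\in C_k$ with $u_k\cdot x_k\ge h_{C_k}(u_k)-\eta_k$. To decide whether $x\in C_k$, check the linear inequality and, if it holds, probe $x$ with each point of $S(u_k,8\eta_k)$.
> 2. Return $x_T$.

*Fig. 1. Following a nearly extreme point of $K$ from direction $g$ to direction $w$.*

**Lemma 9.** *Suppose $x_0\in K$ and $g\cdot x_0\ge h_K(g)-\eta_0$. Then Track returns $x_T\in K$ with $w\cdot x_T\ge h_K(w)-5\sqrt nRe^{-L}$. If $g$ is good for $w$, it makes $R^7\,\mathrm{poly}(n,\Lambda)$ shift queries.*

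**Proof.** For $x\in K$, let $D(u,x)=h_K(u)-u\cdot x$. Since $K$ has diameter at most $2R$, this is a $2R$-Lipschitz function of $u$. We show by induction that $x_k\in K$ and $D(u_k,x_k)\le\eta_k$.

We have $|u_k-u_{k-1}|=\gamma\theta_{k-1}|g-w|\le2\sqrt n\gamma\theta_{k-1}$. Therefore

$$D(u_k,x_{k-1})\le\eta_{k-1}+4\eta_{k-1}\le6\eta_k.$$

So every $x$ that satisfies the linear inequality defining $C_k$ has $u_k\cdot x\ge h_K(u_k)-8\eta_k$. By Lemma 7, the membership test for $C_k$ is exact.

Next, let $\lambda=\gamma\theta_k$. Since $|u_k|\le\sqrt n$, moving from $x_{k-1}$ a fraction $\lambda$ of the way to any point of $K$ lowers $u_k\cdot x$ by at most $2\lambda\sqrt nR=2\eta_k$. Hence

$$B\big((1-\lambda)x_{k-1},\lambda\rho\big)\subseteq C_k\subseteq B\big((1-\lambda)x_{k-1},2R\big).$$

Thus (F1) applies and makes $\mathrm{poly}(n,\Lambda)$ membership tests. Since $h_{C_k}(u_k)=h_K(u_k)$, its output completes the induction step.

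Finally, $|u_T-w|\le2\sqrt n\theta_T$ gives $D(w,x_T)\le\eta_T+4\sqrt nR\theta_T\le5\sqrt nRe^{-L}$. If $g$ is good for $w$, each membership test takes at most $3R$ probes, and there are $T=O(n^7R^6L^2)$ steps. □

The directions $w$ will be chosen adaptively, so we prepare enough starting points to serve all of them. Let $W$ be the set of points of $[-1,1]^n$ whose coordinates are multiples of $1/\lceil e^L\rceil$, and let $A=n+\lceil\log_2|W|\rceil=O(nL)$. The full algorithm is given in Fig. 2.

> **Algorithm Simulate**
>
> *Setup.* Draw $g_1,\dots,g_A$ independently and uniformly from $[-1,1]^n$. For each $i$, use (F1) and Lemma 4 to find $y_i\in K$ with $g_i\cdot y_i\ge h_K(g_i)-\eta_0$.
>
> *To answer an $\varepsilon$-point query,* run (F2). When it asks about a direction $w'$:
>
> 1. Round $w'$ to a nearest $w\in W$.
> 2. Choose $i$ such that $g_i$ is good for $w$, or $i=1$ if there is none.
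> 3. Return Track$(g_i,y_i,w)$.

*Fig. 2. Simulating point queries by shift queries.*

**Theorem 10.** *On every $(R,\rho)$-instance, the setup of Simulate makes $r\cdot\mathrm{poly}(n,\Lambda)$ shift queries, where $\Lambda=\log(2R/\rho\varepsilon)$. Every subsequent $\varepsilon$-point query is answered correctly. With probability at least $1-2^{-n}$ over the setup, each of these queries costs at most $R^7\,\mathrm{poly}(n,\Lambda)$ shift queries, however many there are and however they are chosen. The time for the setup and for each query is polynomial in $n$, $r$, $R$ and $\Lambda$.*

**Proof.** The setup runs (F1) $A$ times and spends $r$ shifts on each point query, which gives the first bound.

Rounding moves $w'$ by at most $\sqrt ne^{-L}$. By Lemma 9 and the Lipschitz bound on $D$, the returned point $x$ lies in $K$ and satisfies $D(w',x)\le7\sqrt nRe^{-L}\le\varepsilon'$. This is what (F2) requires, so all answers are correct.

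Fix $w\in W$ and let $g$ be uniform in $[-1,1]^n$. Then $u_k$ is uniform in a cube of side $2\theta_k$, and $8\eta_k/\theta_k=8\gamma\sqrt nR$. By Lemma 8 and a union bound over the $T$ steps, $g$ fails to be good for $w$ with probability at most

$$\frac L\gamma\cdot4\cdot10^5n^6R^4\cdot64\gamma^2nR^2=2.56\cdot10^7\,n^7R^6L\gamma<\frac12.$$

So the probability that some $w\in W$ has no good $g_i$ is at most $|W|2^{-A}\le2^{-n}$. Outside this event, Lemma 9 bounds the cost of every call to Track, and (F2) makes $\mathrm{poly}(n,\Lambda)$ such calls.

Each set $S(u_k,8\eta_k)$ is computed by sorting the bag, and the time bound follows. □

The center of the inner ball need not be supplied if some point of the bag is known to lie at depth $\rho$ inside $K$. Use Lemma 4 to test the points $p\pm\rho e_i$ for every $p\in b$, at a one-time cost of $2nr^2$ shifts. Any $p$ that passes all $2n$ of its tests satisfies $B(p,\rho/\sqrt n)\subseteq K$.

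## 5. Concluding remarks

Restricting the learner to translates of one bag does not prevent single-instance learning of convex targets, even with Boolean labels. For boxes, for polytopes, and for general convex bodies with well-spaced bags, the size of the bag contributes only a cost that does not grow with the number of simulated queries.

The polynomials in Theorem 10 have high degree, so the theorem improves on Lemma 4 only for very large bags. We have not tried to optimize them. The main open question is whether the dependence on $R$ can be made logarithmic, which would cover bags whose points cluster at many scales. Theorems 3 and 5 also leave the case of two boxes undecided.
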